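# Sign Alignment Can Prevent Convergence: A Sharp Dimension Threshold for HONOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Ye proved that all limit points of their algorithm HONOR for non-convex regularized problems are Clarke critical. However, this does not say whether the iterates converge. In this paper, we find the exact number of variables up to which they must, for least squares losses of full column rank. As in the original proof, the scaling matrices may be any symmetric matrices with eigenvalues bounded away from zero and infinity. We obtain three results: (1) With four variables, we construct a $C^\infty$ concave penalty, a fixed non-diagonal scaling matrix and a starting point for which the limit points fill a line segment. (2) The cause is the sign alignment of the search direction. Without it, the method converges on the same problem, with the same matrix and starting point. (3) With at most three variables, every run converges, provided that the penalty is piecewise $C^2$ and ties in the proximal step are resolved by not moving. No Kurdyka–Łojasiewicz assumption is made.

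## 1 Introduction

Least squares regression with a concave penalty is a basic model of sparse learning. The HONOR algorithm of Gong and Ye [7] solves such problems by combining a Quasi-Newton (QN) step with a proximal Gradient Descent (GD) step. Its QN-step takes from OWL-QN [2] an *alignment* operation, which deletes the entries of the search direction whose signs disagree with the steepest descent direction. Cautious optimizers [9] use the same mask. Gong and Ye show that the iterates are bounded and that their limit points are critical. It is natural to ask how far this can be improved towards convergence of the whole sequence.

Descent methods are known to converge for analytic objectives [1] and under the Kurdyka–Łojasiewicz (KL) property [3]. However, the assumptions of [7] do not imply that property. In the other direction, there are smooth functions on which gradient flow [1], gradient descent and AdaGrad [4] fail to converge, and several classical methods fail even on convex functions [6]. However, these examples design a multivariate function freely, whereas a regularized least squares objective is a quadratic plus univariate terms. The non-convergent heat flows of Poláčik and Simondon [10] have an analogous structure, but they are infinite-dimensional. None of these examples concerns alignment.

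In this paper, we show that, under the assumptions of Section 2, convergence of HONOR is guaranteed exactly when there are at most three variables. The four-variable counterexample uses a specially built penalty and a fixed non-diagonal matrix. Alignment lets each of two coordinates push the other uphill by much more than it descends itself. A recursive penalty turns this into an infinitely long motion in a bounded region, which drives the remaining coordinates back and forth along a segment. The proof of convergence with three variables reduces the objective, near a suitable limit point, to a function of one variable.

## 2 Non-convex Regularized Least Squares

We study the problem

$$\min_{x\in\mathbb R^n}\Big\{f(x)=l(x)+\sum_{i=1}^n\rho(|x_i|)\Big\}\tag{1}$$

under the following assumptions:

(A1) $l$ is a least squares loss with a positive definite Hessian $A$.

(A2) $\rho$ is concave, non-decreasing and $C^1$ on $[0,\infty)$, with $\rho(0)=0<\rho'(0)$. Moreover, finitely many breakpoints divide $[0,\infty)$ into closed intervals on which $\rho$ is $C^2$.

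Only the last condition of (A2) is not in [7]. The LSP, SCAD and MCP penalties satisfy it.

We recall the algorithm. Its parameters are $\alpha_0,\epsilon>0$ and $\beta,\gamma\in(0,1)$. Let $\diamond f(x)$ be the element of least norm in the Clarke subdifferential, and put $v^k=-\diamond f(x^k)$. The vector $\pi(d;v)$ keeps $d_i$ when $\operatorname{sign}d_i=\operatorname{sign}v_i$ and has a zero entry otherwise.

If no index satisfies both $0<|x_i^k|\le\min(\|v^k\|,\epsilon)$ and $x_i^kv_i^k<0$, HONOR takes the QN-step

$$d^k=H^kv^k,\qquad p^k=\pi(d^k;v^k),\qquad x^{k+1}=\pi(x^k+\alpha p^k;\xi^k),$$

where $\xi_i^k=x_i^k$ if $x_i^k\neq0$ and $\xi_i^k=v_i^k$ otherwise. The passage from $d^k$ to $p^k$ is the alignment. The step size is the first $\alpha\in\{\alpha_0,\alpha_0\beta,\dots\}$ with

$$f(x^{k+1})\le f(x^k)-\gamma\alpha (v^k)^Td^k.\tag{2}$$

Otherwise HONOR takes the GD-step, in which $x^{k+1}$ minimizes

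$$\nabla l(x^k)^T(x-x^k)+\frac1{2\alpha}\|x-x^k\|^2+\sum_i\rho(|x_i|),$$

and backtracking continues until $f$ decreases by at least $\frac{\gamma}{2\alpha}\|x^{k+1}-x^k\|^2$. We assume:

(A3) The matrices $H^k$ are symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. In a GD-step, a coordinate that already minimizes its scalar subproblem is left unchanged.

We use the following results of [7, Theorem 1, Propositions 3 and 7], whose proofs need only the eigenvalue bounds on $H^k$. The iterates are bounded, their limit points are Clarke critical, and the step sizes of GD-steps are bounded away from zero.

**Remark 1** *Fixed matrices arise naturally. The safeguard in [7, Remark 6] skips the L-BFGS update unless $(s^k)^TAs^k\ge\delta$, where $s^k=x^{k+1}-x^k$ and $\delta>0$ is fixed. We take a skipped update to leave $H^k$ unchanged. Since $s^k\to0$, every safeguarded run eventually uses a fixed matrix. In our example all updates are skipped, so it is a safeguarded run from a non-diagonal initial matrix $H^0$.*

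## 3 Proposed Counterexample

We first work with a smooth model, which is converted into problem (1) at the end. Let $a=(1,-1,1,-1)^T$ and

$$F(x)=g_1(x_1)+g_2(x_2)+\tfrac c2w^2,\qquad w=a^Tx.$$

Write $m_i=-g_i'$, evaluated at the current $x_i$ when no argument is shown. Put $\omega=cw$ and $M=\max(|m_1|,|m_2|)$. Then

$$v=-\nabla F=(m_1-\omega,\ m_2+\omega,\ -\omega,\ \omega)^T.$$

Let $\Lambda=10^6$. Define a symmetric positive definite matrix $H$ by

$$x^THx=\tfrac12(x_1+2\Lambda x_2)^2+\tfrac12(x_1+2\Lambda z)^2+(x_3-\Lambda z)^2+\Lambda^2z^2,\qquad z=x_3+x_4.\tag{3}$$

Since $v_3+v_4=0$, the vector $d=Hv$ has entries

$$d_1=v_1+\Lambda v_2,\qquad d_2=\Lambda v_1+2\Lambda^2v_2,\qquad d_3=\Lambda m_1-\omega,\qquad d_4=\Lambda m_1.\tag{4}$$

We study the iteration $x\leftarrow x+p$ with $p=\pi(d;v)$, started at $x=0$ with $M>0$.

Let $h$ be the smallest eigenvalue of $H$ and let $\eta=1/(100\Lambda)$. Fix $c>0$ with

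$$c\|H\|\le\min\big(\eta/48,\ (1-\gamma)/3\big),$$

and put $K=4/c$, so that $1/K\le\eta$. We require $m_1,m_2$ to have a Lipschitz constant

$$L_0\le ch/(24\|H\|).\tag{5}$$

In this section and Supplements A–D, $C$ denotes constants that depend only on $H$, $c$ and $\gamma$.

The first proposition describes a single step (see Supplement A for the proof). Reversing the signs of $m_1,m_2,\omega$ reverses $p$, so this proposition and the next also have mirror versions.

**Proposition 1** *At every step:*

*(a) $|\omega|\le(1+\eta)M$, $\|p\|\le CM$, and $F(x)-F(x+p)\ge\gamma v^Td\ge M(M+\|p\|)/C$.*

*(b) If $\min(m_1,m_2)\ge-\eta M$, then $p_1,p_2\ge0$ and $p_1+p_2\ge M/2$.*

*(c) If $m_1\ge0\ge m_2$, then $p_4\ge0$ and $p_2\le Cp_4$.*

Next, the steeper coordinate drags the other one along (see Supplement B).

**Proposition 2** *Consider consecutive steps, with total displacement $D$, in which $M\le\bar M$.*

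*(a) If $m_1$ is a positive constant and $|m_2|\le m_1/K$, then $D_2\ge\Lambda D_1/15-C\bar M$.*

*(b) If $m_2$ is a positive constant and $|m_1|\le m_2/K$, then $D_1\ge D_2/10-C\bar M$.*

*(c) If $m_1,m_2\ge0$, then $D_1\le C(D_2+\bar M)$ and $D_2\le C(D_1+\bar M)$.*

The product of the gains in (a) and (b) exceeds one, and we now exploit this. Given scales $\ell,\tau>0$, a *unit* of length is $\ell$ for $x_1$ and $1000\ell$ for $x_2$. The *steepness* of coordinate $i$ is $|m_i|/\tau$.

Consider a period during which one of $m_1,m_2$ stays non-negative and the other stays non-positive. *Downhill* means rightwards for the first coordinate and leftwards for the second. *Above* and *below* refer to these directions. Suppose that $M/\ell$ is so small that all steps, and the terms $C\bar M$ above, are shorter than a quarter of a unit. Propositions 1(b) and 2(a,b) then give two rules:

(R1) If one coordinate is at least $K$ times as steep as the other, the other does not move downhill.

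(R2) If this holds over consecutive steps, in which the steeper coordinate has constant steepness and descends $u$ units, then the other climbs at least $60u-1$ units.

Our steepness profiles consist of constant pieces. Consecutive pieces are always joined by a *ramp* of length one unit, which is a rescaled copy of a fixed monotone $C^\infty$ step function. A *$j$-plateau* is a piece of steepness $K^{-j}$ and length $1$. A *$j$-cliff* has steepness $K^j$ and length $3^{j/2}$. The blocks $B_{-1}$ and $B_0$ are pieces of steepness $1$ and length $1$. For $j\ge1$, reading downhill,

$$B_j=(B_{j-2},\ j\text{-plateau},\ j\text{-cliff},\ B_{j-2}).$$

By induction, $B_j$ has length at most $10\cdot3^{j/2}$. For $j\ge0$, its steepness lies in $[K^{-j},K^j]$. The recursion is modeled on Lebesgue's Z-order curve, and the forced backtracking resembles the mountain-climbing problem [11].

A coordinate is *attached* to a block during a time interval if three conditions hold throughout: it is at most two units below the block, its steepness is at least $1$ when it is above the block, and its steepness is at most $1$ when it is below. A *window of level $j$* is a time interval in which one coordinate is attached to a copy of $B_j$ and the other to a copy of $B_{j-1}$, with both above their blocks at the start and both below at the end. The following proposition is proved in Supplement C.

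**Proposition 3** *In the setting of (R1) and (R2), let $j\ge1$ and let coordinate $i'$ be attached to a copy of $B_{j-1}$. Let $i$ be the other coordinate.*

*(a) If $i$ steps downhill from a point of a $j$-plateau, then $i'$ is below its block at the start of that step.*

*(b) If $i$ enters a $j$-cliff at the top and stays on it until leaving at the bottom, then $i'$ is above its block at some time when $i$ is on the cliff.*

*(c) During a window of level $j\ge2$, $x_4$ moves monotonically by at least $2^j\ell/C$.*

Thus blocks of size $O(3^{j/2}\ell)$ produce a displacement of at least $2^j\ell/C$. Without alignment there is no such amplification (see Supplement D).

**Proposition 4** *Let $H'$ be $H$ or $I$, and let $m_1,m_2$ have compact support. If $L_0$ is small enough in terms of $H$ and $c$, the iteration $x\leftarrow x+H'v$ from $0$ has finite length. Each step decreases $F$ by at least $\gamma v^TH'v$.*

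These propositions yield the counterexample.

**Theorem 1** *Let $H$ be given by Eq. (3). For all $\alpha_0,\epsilon,\delta>0$ and $\beta,\gamma\in(0,1)$, there are a starting point and a problem (1) with $n=4$, satisfying (A1) and (A2) with $\rho\in C^\infty$, such that:*

*(a) HONOR with $H^k\equiv H$ takes only QN-steps with step size $\alpha_0$, all with $(s^k)^TAs^k<\delta$, and its limit points form a segment of positive length.*

*(b) From the same point, the iterates converge if alignment is omitted, that is, if $p^k=d^k$. They also converge if $H$ is replaced by $I$.*

**Proof** We build $m_1,m_2$ from left to right, together with the run. They always have a provisional definition on all of $\mathbb R$. We alter them only to the right of all points visited so far, which does not affect past iterates.

The construction has stages $j=j_0,j_0+1,\dots$, with scales $\ell_j=e^{-j^2}$ and $\tau_j=e^{-j^3}$. Steepness in stage $j$ never exceeds $K^{j+2}$. Hence the part built in that stage satisfies

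$$|m_i^{(r)}|\le C_rK^{j+2}\tau_j\ell_j^{-r},\qquad r=0,1,\dots,\tag{6}$$

and the right side tends to zero as $j\to\infty$. We take $j_0\ge3$ so large that Eq. (5) and all the smallness conditions above hold.

At the start of stage $j$, both $x_1$ and $x_2$ are at the rightmost points they have visited. One of them, the *driver*, is at least one unit inside a piece with $m=\tau_j$. The other, the *follower*, is on a piece with $m=0$. Initially $x_1$ is the driver, $m_2\equiv0$, and $m_1=\tau_{j_0}$ on $[-\ell_{j_0},\infty)$ with a ramp to zero on the left. Each stage has four phases.

*Phase 1: moving $x_4$.* Keep both current values for one more unit. After that, give the driver the positive profile

$$(j\text{-plateau},\ j\text{-cliff},\ B_{j-2}),$$

repeated indefinitely. Give the follower a negative profile: a copy of $B_{j-1}$, laid from bottom to top, and then an unbounded *wall* of steepness $K^{j+1}$.

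The following confinement holds by induction over the steps. By Proposition 1(b), the follower cannot move left on its zero piece. So it stays at or to the right of its initial position, and its term in $F$ never falls below its initial value. Initially $\frac c2w^2\le2\tau_j^2/c$, and $F$ decreases. Hence the driver stays within $2\tau_j/c$ of its initial position or to the right of it, and so its $m$ stays positive. By the mirror of Proposition 1(b), the follower cannot move right on the wall. In particular, (R1) and (R2) apply, the follower is attached to its block, and its range has length at most $C3^{j/2}\ell_j$.

Let $T_0$ be the start of the stage, and let $T_q$ be the first time the driver reaches the middle of its $q$-th plateau. We have $M\ge K^{-j}\tau_j$, and $F$ is bounded below until time $T_q$. By Proposition 1(a), $T_q$ is finite. Between $T_q$ and $T_{q+1}$, $F$ falls by at most $CK^{j+1}3^{j/2}\tau_j\ell_j$. Using Proposition 1(a) again,

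$$\text{the path from }T_q\text{ to }T_{q+1}\text{ has length at most }C^j\ell_j.\tag{7}$$

For $q\ge1$, apply Proposition 3(b) to the driver's last entry into the $q$-th cliff from above before $T_{q+1}$. Apply Proposition 3(a) at time $T_{q+1}-1$. The two resulting times bound a window of level $j-1$. Therefore $x_4$ moves by at least $2^j\ell_j/C$ between $T_q$ and $T_{q+1}$.

By Proposition 1(c), $x_4$ is non-decreasing in this phase if the driver is $x_1$, and non-increasing otherwise. We stop at the first $T_q$, $q\ge1$, with $x_4\ge1$ in the first case and $x_4\le0$ in the second. By Eq. (7), the overshoot is at most $C^j\ell_j$.

*Phase 2: making the driver steep.* Replace everything after the driver's current plateau by an unbounded piece of steepness $K^{j+2}$. Run until the driver reaches that piece. The leftward confinement of both coordinates still holds. The driver advances at most three units, and the follower's term in $F$ cannot fall below its value on the zero piece. Thus $F$ falls by at most $C^j\tau_j\ell_j$. As in Eq. (7), the phase is finite and has path length at most $C^j\ell_j$.

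*Phase 3: carrying the follower over the wall.* End the wall one unit beyond both its foot and the follower's rightmost visited point. Join it to an unbounded piece with $m=+\tau_{j+1}$. Run until the follower is one unit inside that piece. The driver is at least $K$ times steeper throughout. By Proposition 1(a,b), neither coordinate moves left, and $p_1+p_2\ge M/2\ge\|p\|/C$. The follower has at most $C^j\ell_j$ to travel. By Proposition 2(a,b), the phase is finite and has path length at most $C^j\ell_j$.

*Phase 4: exchanging roles.* One unit ahead of the driver, join its piece to an unbounded piece with $m=0$. Run until the driver reaches that piece. Now $m_1,m_2\ge0$ and $M\ge\tau_{j+1}$. By Propositions 1(a,b) and 2(c), the phase is finite and has path length at most $C\ell_j$. We have reached the initial state of stage $j+1$, with the roles exchanged.

*The limit set.* Since $C^j\ell_j\to0$, the stages end with $x_4$ alternately within $o(1)$ of $1$ and of $0$, and $x_4$ stays within $o(1)$ of $[0,1]$. For large $j_0$, the stopping index of Phase 1 therefore satisfies $(q-1)2^j\ell_j/C\le2$. Hence $x_1$ and $x_2$ advance in stage $j$ by at most

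$$Cq\,3^{j/2}\ell_j+C^j\ell_j\le C(\sqrt3/2)^j+C^j\ell_j.$$

This is summable. Neither coordinate falls more than one unit behind its position at the start of the stage, so they converge to finite limits $\bar x_1,\bar x_2$. Set $m_i=0$ on $[\bar x_i,\infty)$. By Eq. (6), $m_1$ and $m_2$ are $C^\infty$, and they have compact support. By Proposition 1(a), $w\to0$ and $p\to0$. The limit set is therefore

$$\{(\bar x_1,\ \bar x_2,\ t-\bar x_1+\bar x_2,\ t):0\le t\le1\}.$$

*Conversion into problem (1).* Choose $R$ so that $(-R,R)$ contains the supports of $m_1,m_2$ and all coordinates of the run above and of the two runs in Proposition 4. Put $o_i=\epsilon+3Ri$ and $\lambda=o_4+R+1$. Let $\chi\ge0$ be smooth and non-increasing, with $\chi(t)=\lambda-t$ on $[0,\lambda-1]$. Define

$$\rho(0)=0,\qquad\rho'(t)=\chi(t)-\frac{m_1(t-o_1)+m_2(t-o_2)}{\alpha_0},$$

$$l(x)=\frac12\sum_{i=1}^4(x_i-\lambda)^2+\frac{c}{2\alpha_0}\big(a^T(x-o)\big)^2.$$

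For large $j_0$ we have $|m_i|,|m_i'|<\alpha_0$, so (A1) and (A2) hold. On the box $o+(-R,R)^4$,

$$f(x)=F(x-o)/\alpha_0+\text{const}.$$

All coordinates there exceed $\epsilon$, so neither the GD-step nor the orthant projection is active. Start at $x^0=o$. A QN-step with step size $\alpha_0$ is then exactly a step of the model, and Eq. (2) holds by Proposition 1(a). By Eq. (6), $(s^k)^TAs^k<\delta$ for all $k$ if $j_0$ is large. This proves (a), and Proposition 4 gives (b). $\square$

**Remark 2** *The example extends to every $n>4$. Add $\frac12x_i^2$ to the loss for each new coordinate, start these coordinates at zero, and extend $H$ by an identity block.*

## 4 Convergence Analysis for at Most Three Variables

We introduce a local property, state two propositions about it, and then deduce that four variables are necessary.

Call $f$ *reducible* at $\bar x$ if there are a constant $C$ and a $C^2$ function $g$ on a compact interval such that every $x$ near $\bar x$ admits a $t$ with

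$$g'(t)^2+|f(x)-g(t)|\le C\|\diamond f(x)\|^2.\tag{8}$$

For a smooth function, the gradient replaces $\diamond f$. Reducible points form an open set. Allowing finitely many functions $g$ gives the same notion, since they can be joined into one. The function $g$ need not have the KL property.

One reducible limit point is enough for convergence (see Supplement E).

**Proposition 5** *Under (A1)–(A3), $s^k\to0$. If $f$ is reducible at a limit point of HONOR, the iterates converge to it.*

A *continuum* is a compact connected set with more than one point. We use the standard fact that every neighborhood of a point of a continuum contains a subcontinuum. The next proposition is where the dimension enters (see Supplement F).

**Proposition 6** *Let $G(x)=\frac12x^TQx+\sum_{i=1}^d\varphi_i(x_i)$, with $Q$ symmetric, $\varphi_i\in C^2(\mathbb R)$ and $d\le3$. If $d=3$, suppose that $Q$ is not diagonal. Then every continuum in $\mathbb R^d$ contains a point at which $G$ is reducible.*

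**Theorem 2** *Under (A1)–(A3), if $n\le3$, every sequence generated by HONOR converges to a Clarke critical point of problem (1).*

**Proof** Suppose that it does not converge. The sequence is bounded and $s^k\to0$, so its limit set $\Gamma$ is a continuum of critical points. There are two cases.

(a) $A$ is diagonal. Then $f=\sum_if_i(x_i)$. For some $i$, the projection of $\Gamma$ on coordinate $i$ contains an open interval $J$ with $0\notin J$, and $f_i'=0$ on $J$. Choose a large $k$ with $x_i^k$ near the middle of $J$.

A QN-step leaves this coordinate unchanged, because $v_i^k=0$. In a GD-step, $x_i^{k+1}$ minimizes

$$f_i(t)+\tfrac12(1/\alpha-A_{ii})(t-x_i^k)^2.$$

It lies in $J$ because the step is small. Hence $(1/\alpha-A_{ii})(x_i^{k+1}-x_i^k)=0$, so $x_i^k$ is also a minimizer and is kept by (A3). Thus the coordinate never moves again, a contradiction.

(b) $A$ is not diagonal. Zero, the breakpoints of $\rho$ and their negatives divide $\mathbb R$ into finitely many points and open intervals. Their products divide $\mathbb R^n$ into finitely many cells. On each cell, $f$ agrees with a function $G$ of the free coordinates as in Proposition 6, and $\|\nabla G\|\le\|\diamond f\|$.

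Treat the cells in turn. If the current continuum is not contained in the closure of the cell, pass to a subcontinuum that misses this closure. Otherwise, use Proposition 6 and openness to pass to a subcontinuum on which the corresponding $G$ is reducible.

Let $\bar x$ lie in the final continuum. For every cell whose closure contains $\bar x$, its function $G$ is reducible at $\bar x$. Hence $f$ is reducible at $\bar x$, and Proposition 5 gives a contradiction. $\square$

## 5 Conclusions

Under (A1)–(A3), the guarantee of Gong and Ye can be strengthened to convergence of the iterates if and only if $n\le3$. The failure in our four-variable example disappears when alignment is removed. The example uses a specially built penalty, one starting point and a non-diagonal initial matrix. We have not determined whether four variables suffice when L-BFGS starts from a multiple of the identity, and we leave this for future work.

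# Supplementary Material

## A Proof of Proposition 1

Alignment gives $\|p\|\le\|d\|$ and $v^Tp\ge v^Td\ge h\|v\|^2$. Also $\|v\|\ge M/2$, since $|m_i|\le|v_i|+|v_3|$. Thus $\|p\|\ge hM/2$.

Let $J$ be the smallest interval containing $0$, $m_1$ and $-m_2$. We show by induction that $M>0$ and

$$\operatorname{dist}(\omega,J)\le\eta M.\tag{9}$$

This holds initially. If it holds at the current iterate, then $\|v\|\le6M$ and $\|p\|\le6\|H\|M$. So $\omega$ changes by at most $12c\|H\|M\le\eta M/4$.

If $\omega>\max J$, then $a_iv_i<0$ for all $i$, and $\omega$ decreases by $c\|p\|_1\ge chM/2$. The case $\omega<\min J$ is symmetric. In all cases, the new $\omega$ is within

$$\max(\eta/4,\ \eta-ch/2)\,M$$

of the old $J$. By Eq. (5), $M$ and the endpoints of $J$ change by at most $chM/4$. Since $ch\le\eta/48$, Eq. (9) is preserved and $M$ stays positive.

(a) The first two bounds follow from the above. The gradient of $F$ is $5c$-Lipschitz, and $\|p\|^2\le\|d\|^2\le\|H\|v^Td$. Therefore

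$$F(x)-F(x+p)\ge\big(1-\tfrac52c\|H\|\big)v^Td\ge\gamma v^Td\ge\gamma hM^2/4.$$

Together with $\|p\|\le CM$, this gives the last bound.

(b) Eq. (9) gives $v_1,v_2\ge-3\eta M$, while $v_1+v_2=m_1+m_2\ge(1-\eta)M$. By Eq. (4),

$$d_1\ge M/2,\qquad d_2\ge\Lambda M/2.\tag{10}$$

At least one of $v_1,v_2$ is positive, which proves (b).

(c) We have $p_4\in\{0,\Lambda m_1\}$, so $p_4\ge0$. Suppose $p_2>0$. Then $v_2>0$, so $\omega>-m_2\ge0$. The mirror of (b) gives $m_1>\eta M$. Hence $p_4=\Lambda m_1\ge\Lambda\eta M\ge p_2/C$. $\square$

## B Proof of Proposition 2

Eq. (10) holds in all three cases. By Proposition 1(a), the total change of $w$ satisfies

$$|D_1-D_2+D_3-D_4|\le C\bar M.\tag{11}$$

(a) Here $M=m_1$ is constant. We have $p_3\ge\Lambda M$ when $\omega<0$ and $p_3=0$ otherwise. Likewise $p_4=\Lambda M$ when $\omega>0$ and $p_4=0$ otherwise. Divide the steps into three types, which occur $N_1$, $N_2$ and $N_3$ times:

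1. $v_2>0$;
2. $v_2\le0$ and $\omega<0$;
3. $v_2\le0$ and $\omega\ge0$.

In type 1, $p_2=\Lambda d_1+\Lambda^2v_2\ge\Lambda\max(p_1,M/2)$. Thus $MN_1\le2D_2/\Lambda$. In types 2 and 3, we have $p_2=0$, $p_1=d_1\in[M/2,2M]$ and $w\le M/(cK)=M/4$.

Consider a step of type 3. If $w=0$, the next value of $w$ is at least $M/2$, so the next step has type 1. If $w>0$, the next value lies in $[(\frac12-\Lambda)M,0)$. The next step then has type 1 or 2. In the latter case it raises $w$ to at least $M$, so a step of type 1 follows. Hence any two steps of type 3 are separated by one of type 1, and $N_3\le N_1+1$.

By Eq. (11),

$$\Lambda MN_2\le D_3\le D_2+\Lambda M(N_1+N_3)+C\bar M.$$

It follows that $M(N_2+N_3)\le7D_2/\Lambda+C\bar M$. Therefore

$$D_1\le D_2/\Lambda+2M(N_2+N_3)\le15D_2/\Lambda+C\bar M.$$

(b) Eq. (4) gives $p_3-p_4\le|\omega|+2\Lambda|m_1|\le2M$. By Eq. (10), either $p_1\ge M/2$ or $p_2\ge\Lambda M/2$. So $p_3-p_4\le4p_1+p_2/2$, and Eq. (11) yields $D_2\le5D_1+D_2/2+C\bar M$.

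(c) If $v_1>0$, then $p_1\ge M/2$ and so $p_3-p_4\le Cp_1$. Otherwise $\omega\ge m_1\ge0$, so $p_3\le0\le p_4$. Eq. (11) now gives $D_2\le C(D_1+\bar M)$.

Similarly, if $v_2>0$, then $p_4-p_3\le Cp_2$. Otherwise $\omega\le-m_2\le0$, so $p_4\le0\le p_3$. This gives the other inequality. $\square$

## C Proof of Proposition 3

(a) If $i'$ is not below its block, its steepness is at least $K^{-(j-1)}$. Then (R1) forbids the step.

(b) Otherwise, $i'$ has steepness at most $K^{j-1}$ whenever $i$ is on the cliff. By (R2), it climbs at least

$$60(3^{j/2}-\tfrac14)-1\ge50\cdot3^{j/2}$$

units. But it starts at most two units below its block and ends at most one step above it. So it climbs at most $10\cdot3^{(j-1)/2}+3$ units, a contradiction.

(c) Take a window of level $j\ge1$ in which $i$ carries $B_j$. Let $k_1+1$ be the first time that $i$ reaches the middle of the central plateau. By (a), $i'$ is below its block at time $k_1$. The part of the window up to $k_1$ is thus a window of level $j-1$, for $B_{j-1}$ and the upper copy of $B_{j-2}$.

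Now apply (b) to the last entry of $i$ into the central cliff from above. This gives a time $k_2>k_1$ at which $i$ is on the cliff and $i'$ is above its block. After $k_2$, coordinate $i$ never goes above the cliff. So the rest of the window is a window of level $j-1$, for $B_{j-1}$ and the lower copy of $B_{j-2}$. Between $k_1$ and $k_2$, coordinate $i'$ climbs at least one unit.

The roles of $i$ and $i'$ alternate between levels. Hence $x_2$ climbs at least one unit within each window of level 2. A window of level $j\ge2$ contains $2^{j-2}$ disjoint windows of level 2. Proposition 1(c), or its mirror, completes the proof. $\square$

## D Proof of Proposition 4

The decrease of $F$ follows as in Supplement A. Let $m=(m_1,m_2,0,0)^T$, so that $v=m-cwa$. Put

$$q=a^TH'a,\qquad P=H'-H'aa^TH'/q,\qquad\hat x=x-(w/q)H'a.$$

A step acts by

$$\hat x\leftarrow\hat x+Pm,\qquad w\leftarrow(1-cq)w+a^TH'm.$$

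Since $0<cq<1$ and $w^0=0$, every partial sum satisfies $\sum|w^k|\le C\sum M^k$.

The matrix $P$ is positive semidefinite, and its kernel is spanned by $a$. So its leading $2\times2$ block is positive definite, and $r=|P_{12}|/\sqrt{P_{11}P_{22}}<1$. Consider the bounded function

$$\Phi(\hat x)=\sum_{i=1}^2P_{ii}^{-1/2}\int_0^{\hat x_i}\operatorname{sign}m_i(t)\,dt.$$

In one step, the $i$-th integral changes by $\theta_i(Pm)_i$ for some $|\theta_i|\le1$. We may take $\theta_i=\operatorname{sign}m_i$ unless $m_i(\cdot)$ vanishes within distance $C(M+|w|)$ of $x_i$. In that case $|m_i|\le CL_0(M+|w|)$. Hence $\Phi$ increases by at least

$$(1-r)\sum_{i=1}^2\sqrt{P_{ii}}\,|m_i|-CL_0(M+|w|).$$

For small $L_0$, summing gives $\sum M^k<\infty$. Then $\sum|w^k|<\infty$ as well, so the path has finite length. $\square$

## E Proof of Proposition 5

Let $\Delta_k=f(x^k)-f(x^{k+1})$. In a QN-step, $\|s^k\|\le\alpha\|H^kv^k\|$ and $\Delta_k\ge\gamma\alpha(v^k)^TH^kv^k$. In a GD-step, $\Delta_k\ge\gamma\|s^k\|^2/(2\alpha_0)$, and the optimality condition gives $\|\diamond f(x^{k+1})\|\le(\|A\|+1/\alpha)\|s^k\|$. So there is a constant $\sigma>0$ such that, for every $k$ and some $u^k\in\{x^k,x^{k+1}\}$,

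$$\Delta_k\ge\sigma\|s^k\|\big(\|s^k\|+\|\diamond f(u^k)\|\big).\tag{12}$$

In particular, $s^k\to0$.

As in [8, 5], we bound length by an integral over function values. With $g$ from Eq. (8), put

$$\Psi(t,y)=g'(t)^2+|y-g(t)|,\qquad\mu(y)=\sup_t\Psi(t,y)^{-1/2}.$$

We claim that $\mu$ is locally integrable. By Sard's theorem, for almost every $y$ the function $\Psi(\cdot,y)$ is positive. It is also Lipschitz, with $|\partial_t\Psi|\le(2\|g''\|_\infty+1)|g'|$. For such $y$ and a fixed $t_0$,

$$\mu(y)\le|y-g(t_0)|^{-1/2}+\big(\|g''\|_\infty+\tfrac12\big)\int|g'(t)|\,\Psi(t,y)^{-3/2}\,dt.$$

The last integrand has integral $4$ over $y\in\mathbb R$ whenever $g'(t)\ne0$. Tonelli's theorem proves the claim.

Suppose that $x^k$ and $x^{k+1}$ lie in the neighborhood where Eq. (8) holds. For $y\in[f(x^{k+1}),f(x^k)]$, we have $\mu(y)^{-2}\le C\|\diamond f(u^k)\|^2+\Delta_k$. With Eq. (12), this gives

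$$\|s^k\|\le C'\int_{f(x^{k+1})}^{f(x^k)}\mu(y)\,dy.$$

Let $\bar f=\lim f(x^k)$. Choose a large $k$ with $x^k$ close to the reducible limit point. While the later iterates stay in the neighborhood, their path has length at most $C'\int_{\bar f}^{f(x^k)}\mu$, which is arbitrarily small. Since $s^k\to0$, they never leave it. The path therefore has finite length, and the sequence converges. $\square$

## F Proof of Proposition 6

At a non-critical point, $G$ is reducible with a constant $g$.

It is also reducible at a critical point where the kernel of $\nabla^2G$ has dimension at most one. To see this, use the Lyapunov–Schmidt reduction. Choose orthogonal coordinates $(t,y)$ with $\nabla^2_{yy}G$ invertible, and solve $\nabla_yG=0$ locally as $y=y(t)$. The function $g(t)=G(t,y(t))$ is $C^2$, because $g'(t)=\partial_tG(t,y(t))$. Locally,

$$\|y-y(t)\|\le C\|\nabla G\|,\qquad|G-g(t)|\le C\|y-y(t)\|^2,\qquad|g'(t)|\le C\|\nabla G\|.\tag{13}$$

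Now suppose that a continuum $\Gamma$ has no reducible point. Then $\nabla G=0$ and $\operatorname{rank}\nabla^2G\le d-2$ on $\Gamma$, so $d\ge2$. Absorb the diagonal of $Q$ into the $\varphi_i$, and let $J_i$ be the $i$-th projection of $\Gamma$. We reach a contradiction in each of four cases.

(1) $d=2$. The Hessian vanishes on $\Gamma$, so $Q=0$. Some $J_i$ has an interior point, and $\varphi_i'=0$ on $J_i$. Near a corresponding point of $\Gamma$, $G$ depends on only one variable and is reducible.

(2) $d=3$ and exactly one of $Q_{12},Q_{13},Q_{23}$ is non-zero, say $Q_{12}$. Write $G=G_0(x_1,x_2)+\varphi_3(x_3)$. The Hessian of $G_0$ never vanishes, so $G_0$ is reducible everywhere. If $J_3$ has an interior point, then $\varphi_3$ is constant near it and $G$ is reducible at a corresponding point of $\Gamma$.

Otherwise $\Gamma$ is a continuum of critical points of $G_0$. A small subcontinuum lies on the curve $(t,y(t))$ of $G_0$, so it is an arc of this curve on which $g'=0$. Near an interior point $\bar x$ of the arc, Eq. (13) gives $|G_0-G_0(\bar x)|\le C\|\nabla G_0\|^2$. Thus $G$ is reducible there, using the function $G_0(\bar x)+\varphi_3$.

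(3) $d=3$ and exactly two of these entries are non-zero, say $Q_{12}$ and $Q_{23}$. The Hessian has the non-zero minor $Q_{12}Q_{23}$, contradicting the rank bound.

(4) $d=3$ and all three are non-zero. A symmetric matrix of rank one is then determined by its off-diagonal entries. So the Hessian on $\Gamma$ is a constant matrix $\pm bb^T$, with all $b_i\ne0$. Write

$$G=\pm\tfrac12(b^Tx-b_0)^2+\sum_i\psi_i(x_i),$$

where $b_0$ is the value of $b^Tx$ at one point of $\Gamma$. Each $\psi_i'$ vanishes at that point, and $\psi_i''=0$ on $J_i$. Hence $\psi_i$ is constant on $J_i$, and criticality gives $b^Tx=b_0$ on $\Gamma$.

Consequently, at least two coordinates vary on every subcontinuum. Choose a subcontinuum on which one coordinate, say $x_1$, stays in the interior of $J_1$. It contains a point at which another coordinate, say $x_2$, is in the interior of $J_2$. Near that point,

$$G=\text{const}\pm\tfrac12(b^Tx-b_0)^2+\psi_3(x_3).$$

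There $|b^Tx-b_0|=|\partial_1G|/|b_1|$ and $|\psi_3'|\le C\|\nabla G\|$. So $G$ is reducible, using $\text{const}+\psi_3$. $\square$
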